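# The Size of the Forward Model: An Exact Memory Law for a Class of Nonlinear Plants with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that sees its plant only after a delay predicts the present state from a record of its own recent commands. Known necessity theorems show that such a forward model must be present, but not how large it must be. We determine its size for smooth, possibly nonlinear plants with additive noise in every actuated direction. We assume a finite horizon, a quadratic effort penalty, a total cost that is strongly convex in the control, and a mild mixing condition on the noise.

Let $\varepsilon(M)$ be the least excess cost of any controller with $M$ bits of memory. For one input and any state dimension, we prove that
$$M^3\varepsilon(M)\longrightarrow \frac{32}{3\pi^4\ln^3 2}\,\Gamma ,$$
where $\Gamma$ is the value of a stochastic problem of allocating memory among past commands. For $m$ inputs the formula is correct within a factor $m^3$. The constant $\Gamma$ is positive exactly when a product of two optimal gains, one delay apart, is not identically zero. In a reaching problem with asymmetric loss, the value $\Gamma$ can be approached only by discarding part of the record before it is used.

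## 1 Introduction

Sensory feedback about a limb is out of date when it arrives. The standard remedy is a forward model, which advances the delayed measurement using an *efference copy* of the commands issued in the meantime [1–3]. For linear plants, prediction is known to be part of the optimal controller [4] and of every stabilizing linear controller [5].

Volkinshtein and Meir [6] asked whether an arbitrary black box must work in this way. They showed that it must, provided that the plant is deterministic and a rich family of tasks is performed exactly. They left open noise, approximate performance, and the verification of their condition for nonlinear plants. Once approximate performance is allowed, the question becomes quantitative. *How much must a controller remember in order to come within $\varepsilon$ of the optimum, and what should it remember?*

Several lines of work bear on this question.

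- Richens et al. [7] and Nayebi [8] show that agents which succeed on large families of goals contain predictive models.
- Kutay, Eryilmaz and Shroff [9] bound the loss of finite-memory controllers in finite partially observed decision processes. Their lower bound is tight in an example.
- Fox and Tishby [10] study the information rate of memory in linear quadratic control.
- Rate–cost theory [11, 12] constrains a communication channel rather than storage.
- Glover, Lam and Partington [13] find optimal rates for rational approximation of linear delay systems.

None of these determines the memory needed for delayed control of a nonlinear diffusion.

Nonlinearity changes the nature of the problem. The importance of a stored command depends on the feedback gain one delay later, and this gain is not known when the command is stored. The controller must therefore keep redistributing its memory, and whatever it erases is lost.

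Our main contribution is to show that, in the convex setting of Assumptions 3.1–3.3 and for one input, this allocation problem gives the exact leading term of the loss. The lower bound covers every controller, with no restriction on architecture or computation. It uses a single task.

The coding ingredients are classical. The exponent $3$ and the numerical factor are those for quantizing integrated Brownian motion, found by reverse water-filling [14]. Our nested codes are an instance of successive refinement [15]. Lemma 5 is a continuous-time form of the performance difference identity [16]. What is new is the reduction of the nonlinear closed loop, in both directions, to a stochastic allocation problem.

Section 2 describes the results and two applications. Section 3 gives precise statements and proofs, and Section 4 discusses what remains open.

## 2 Results

### 2.1 Problem definition

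The plant has state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and a known initial state. It obeys
$$dx_t=(f(x_t)+Bu_t)\,dt+\Sigma\,dW_t ,\tag{1}$$
where $W$ is a $d$-dimensional Brownian motion. The task is to minimize
$$J(u)=\mathbb E\Big[\int_0^T\big(|u_t|^2+q(x_t)\big)dt+g(x_T)\Big].\tag{2}$$
At time $t$ the controller observes $x_{t-D}$, where $0<2D<T$. It has a clock, exact observations and unlimited computing power. However, everything that it carries from the past into the future must pass through a memory $x^c_t$ with at most $2^M$ states.

We write $J^*$ and $u^*$ for the optimal cost and control with the same delay and unlimited memory. The least excess $J-J^*$ achievable with $M$ bits is $\varepsilon(M)$.

### 2.2 Example: a noisy integrator

Take $dx=u\,dt+\sigma\,dW$ and $q=g=x^2$. With $U_t=\int_0^tu$, the optimal law is
$$u_t=-(x_{t-D}+U_t-U_{t-D}).$$
The prediction is a single number, but keeping it up to date requires replaying $U$ with delay $D$.

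A heuristic gives the order of the loss. The command is as rough as Brownian motion. Over an interval of length $h$, the path $U$ therefore departs from a straight line by about $\sigma h^{3/2}$. A memory of $M$ bits resolves intervals of length about $D/M$, which leaves a squared error of order $\sigma^2(D/M)^3$.

A controller might try to do better by issuing commands that are easier to remember, or by using the plant as storage. Corollary 9 shows that neither helps. When $T/D$ is an integer, it gives
$$\varepsilon(M)\sim c_*\,\sigma^2\,(T-2D)\,(D/M)^3,\qquad c_*=\frac{32}{3\pi^4\ln^32}\approx0.329 .$$

### 2.3 General results

Let $K_t$ be the derivative of the optimal command with respect to the delayed observation, along the optimal trajectory. In a nonlinear problem this gain is random. For $2D\le s\le T$ put
$$\Lambda_s=K_sB\,K_{s-D}\Sigma,\qquad \nu_s=\nu(\Lambda_s),\tag{3}$$
where $\nu(\cdot)$ is the sum of the square roots of the singular values. The factor $K_{s-D}\Sigma$ measures the roughness of the command issued at time $s-D$. The factor $K_sB$ measures the harm done at time $s$ by recalling that command incorrectly.

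A *schedule* specifies the density $\rho_t(s)$ of memory devoted, at time $t$, to the command that will be needed at time $s$. It obeys three rules:

1. $\rho_t(s)$ is known at time $t$.
2. $\rho_t(s)$ is nonincreasing in $t$.
3. $\int_t^{t+D}\rho_t(s)\,ds\le1$ at all times and on every trajectory.

Define
$$\Gamma=\inf_\rho\ \mathbb E\int_{2D}^T\frac{\nu_s^4}{\rho_s(s)^3}\,ds .\tag{4}$$
Under Assumptions 3.1–3.3, Theorems 7 and 8 give
$$c_*\Gamma\ \le\ \liminf_{M\to\infty}M^3\varepsilon(M)\ \le\ \limsup_{M\to\infty}M^3\varepsilon(M)\ \le\ m^3c_*\Gamma .\tag{5}$$
For one input and $\Gamma>0$, a loss of $\varepsilon$ thus requires $(1+o(1))(c_*\Gamma/\varepsilon)^{1/3}$ bits, and this many suffice.

The main restriction is convexity of the cost in the control. For nonlinear plants it holds when the horizon is short, or, at any horizon, when effort is sufficiently expensive. For linear plants it holds at every horizon if the state costs are convex, whether or not they are quadratic.

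### 2.4 Stick balancing

Consider a joint with a nonlinear destabilizing force and nonlinear friction, and a cost that penalizes falling in either direction. Theorem 10 shows that $\Gamma>0$ whenever the standing assumptions hold. The cube law is therefore exact for this system, and one need not compute the optimal control to know this.

### 2.5 Reaching with an asymmetric loss

A conventional delay line keeps each entry unchanged until it is read. This corresponds to a schedule that does not depend on $t$. Theorem 11 treats a reaching task with $T\le3D$, in which large overshoots and undershoots are penalized differently. There such schedules are strictly suboptimal, even if the precision of each entry is chosen adaptively when it is written. It is better to record generously, and then erase selectively as the movement unfolds.

## 3 Methods and Detailed Proofs

### 3.1 Basic definitions

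Write $t^-=\max(t-D,0)$. Let $\mathcal H_t$ be the completed $\sigma$-field generated by $W$ up to time $t^-$. A control is *admissible* if it is $\mathcal H$-progressive and $\|u\|^2=\mathbb E\int_0^T|u|^2<\infty$. The pathwise $L^2$ norm is denoted by $|\cdot|_2$. Constants $C$ depend only on the control problem. A *dyadic* time is an integer multiple of some $D2^{-k}$.

**Definition 1.** A controller assigns to each continuous observation path $(x_{t^-})$, measurably and causally, a control $u\in L^2$ and memory states $x^c_t$. It has *$M$ bits* if:

- each $x_t^c$ takes at most $2^M$ values;
- for $t\le s$, the pair $(u_s,x^c_s)$ is a measurable function of $t$, $s$, $x^c_t$ and the observations received during $[t,s]$.

The infimum of $J-J^*$ over these controllers is $\varepsilon(M)$.

Independent randomization does not lower $\varepsilon(M)$, since one may condition on the random seed. The following assumptions are in force throughout.

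**Assumption 3.1 (smoothness).** The functions $f,q,g$ are $C^3$, and $q,g\ge0$. The Jacobian $Df$ and all derivatives of orders two and three are bounded. Either $f$ is affine, or $\nabla q$ and $\nabla g$ are bounded.

**Assumption 3.2 (noise).** The matrix $\Sigma$ has full column rank, and $B=\Sigma N$ for some $N$. For the uncontrolled plant, the mutual information between $x_r$ and $x_t$ is finite whenever $0<r<t$.

The last condition holds if $f$ is an affine map plus $\Sigma f_0$ with $f_0$ Lipschitz. This covers every plant with invertible $\Sigma$, as well as both applications. Indeed, by Girsanov's theorem $(x_r,x_t)$ then has finite relative entropy with respect to the Gaussian pair obtained for $f_0=0$. That pair has a quadratic log-density with respect to the product of its marginals.

**Assumption 3.3 (convexity).** There is $\alpha>0$ such that, for every initial time $t$, initial state and continuous noise path, the functional
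$$u\mapsto\int_t^T\big((1-\alpha)|u|^2+q(x)\big)+g(x_T)$$
is convex.

Along each path define the adjoint by
$$-\dot p=\tfrac12\nabla q(x)+Df(x)^\top p,\qquad p_T=\tfrac12\nabla g(x_T).$$
If $f$ is not affine, $p$ is bounded. In either case Gronwall's inequality shows that the map $(x_t,u)\mapsto p$, from $\mathbb R^n\times L^1$ to $C[t,T]$, is Lipschitz with a Lipschitz derivative, uniformly in the noise. Hence
$$J(u+v)-J(u)=2\langle u+B^\top p,v\rangle+\|v\|^2+O\Big(\mathbb E\big(\textstyle\int|v|\big)^2\Big).\tag{6}$$
The same Lipschitz bound gives Assumption 3.3 when $T$ is small, or when $q$ and $g$ are multiplied by a small constant. By strong convexity, $u^*$ exists and is unique, and
$$J(u)-J^*\ge\alpha\|u-u^*\|^2.\tag{7}$$

**Definition 2.** The *information path* at time $t$ is
$$\xi_t(r)=x_{t^-}+B(U_r-U_{t^-}),\qquad r\in[t^-,t].$$
Given any path $\xi$ on this interval, the *forward model* is the equation
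$$x_r=\xi(r)+\int_{t^-}^rf(x)+\Sigma(W_r-W_{t^-}),\qquad t^-\le r\le t.\tag{8}$$
The *continuation problem* $(t,\xi)$ starts from the resulting $x_t$ and minimizes the cost on $[t,T]$. Its control at time $s$ may use the increments of $W$ on $[t^-,s^-]$. We put $\Phi_t(\xi)=-\mathbb E\,B^\top p_t$, evaluated along its unique solution.

For such paths write $|\zeta|_{(1)}=|\zeta(t)|+\int|\zeta|$ and $|\zeta|_{(2)}^2=|\zeta(t)|^2+\int|\zeta|^2$. The gain $K_t$ is the restriction of the derivative $D\Phi_t(\xi^*_t)$ to constant paths. Lemma 4 shows that this derivative exists.

**Definition 3.** A *schedule* is a positive random function $\rho_t(s)$ on the strip $2D\le s<T$, $s-D\le t\le s$, extended by zero elsewhere. It takes finitely many values. Within the strip, it is constant on each half-open square of a grid of some mesh $D2^{-k}$. It is $\mathcal H_t$-measurable, nonincreasing in $t$ within the strip, and satisfies $\int_t^{t+D}\rho_t(s)\,ds\le1$ for all $t$.

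### 3.2 General results

We first study the optimal feedback and show that the excess cost is the squared deviation from it. We then express the deviation caused by an imperfect efference copy as the error in describing a Gaussian process. Both halves of (5) follow from this expression.

**Lemma 4.** *The following hold uniformly in $t$.*

*(a) $|\Phi_t(0)|\le C$ and $|\Phi_t(\xi+\zeta)-\Phi_t(\xi)|\le C|\zeta|_{(1)}$. Every optimal continuation, and in particular $u^*$, satisfies $u_s=\Phi_s(\xi_s)$.*

*(b) For $0\le s-t\le D$,*
$$|\Phi_s(\xi(\cdot\wedge t))-\Phi_t(\xi)|\le C\sqrt{s-t}\,(1+\sup|\xi|).$$

*(c) $\Phi_t$ has a Lipschitz derivative for the norm $|\cdot|_{(2)}$. If $\zeta(t)=0$, then*
$$|D\Phi_t(\xi)\zeta|^2\le C\,\mathbb E\Big|\int k(r)\zeta(r)\,dr\Big|^2,$$
*where the random kernel $k$ is bounded by $C$ and does not depend on $\zeta$.*

*(d) $K$ is bounded and continuous. Moreover $du^*_t=b_t\,dt+G_t\,dW_{t-D}$, where $G_t=K_t\Sigma\,1_{t\ge D}$ and $\sup_t\mathbb E|b_t|^4<\infty$.*

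*Proof.* (a) The optimal continuation is characterized by
$$u_s=-\mathbb E[B^\top p_s\mid\mathcal H_s].\tag{9}$$
Replacing $\xi$ by $\xi+\zeta$ in (8) changes $x_t$ pathwise by at most $C|\zeta|_{(1)}$. The map $u\mapsto u+B^\top p$ is strongly monotone, so the solution of (9) changes by at most $C|\zeta|_{(1)}$ in norm. This gives the Lipschitz bound. Comparison with $u=0$ bounds $\Phi_t(0)$.

Conditionally on $\mathcal H_s$, the restriction of a solution of (9) to $[s,T]$ solves (9) for the problem $(s,\xi_s)$. Uniqueness gives $u_s=\Phi_s(\xi_s)$.

(b) Along the optimal continuation of $(t,\xi)$,
$$\mathbb E\Phi_s(\xi_s)-\Phi_t(\xi)=-\mathbb EB^\top(p_s-p_t).$$
Both this quantity and $\mathbb E|\xi_s-\xi(\cdot\wedge t)|_{(1)}$ obey the stated bound. Now apply (a).

(c) The feedback form in (a) and Gronwall's inequality show that the optimal continuation changes by at most $C|\zeta|_{(1)}$ *pathwise*.

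Let $X$ be the first variation of $x_t$ in (8). It has the form $X=\zeta(t)+\int k\zeta$ with $k$ bounded. The true change of $x_t$ is $X+O(|\zeta|^2_{(2)})$.

Linearize (9). By coercivity, the linear equation has a unique solution $v$, and $\|v\|^2\le C\,\mathbb E|X|^2$. By the pathwise bound, the true change of the control solves the same equation up to an error $O(|\zeta|_{(2)}^2)$. It therefore differs from $v$ by $O(|\zeta|_{(2)}^2)$ in norm.

Thus $\Phi_t(\xi+\zeta)-\Phi_t(\xi)$ is a linear term bounded by $C(\mathbb E|X|^2)^{1/2}$, plus a remainder that is uniformly $O(|\zeta|_{(2)}^2)$. A uniform quadratic remainder implies that the derivative is Lipschitz.

(d) Boundedness follows from (a). By (c), $K_t$ is a uniform limit of difference quotients, and these are continuous in $t$ by (a) and (b). Part (a) also gives $|u^*|+|x^*|\le C(1+\sup|W|)$.

Put $b_t=-\mathbb E[B^\top\dot p_t\mid\mathcal H_t]$. By (9), $u^*-\int b$ is a martingale, so it has an Itô integrand $G$.

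To identify $G$, take $t>D$ and a small $\tau$. Let $\xi'$ be $\xi^*_{t-\tau}$ extended constantly to time $t$. Then
$$\xi_t^*=\xi'+\Sigma(W_{t-D}-W_{t-D-\tau})+O(\tau)$$
in every $L^p$. Expand $\Phi_t$ at $\xi'$, subtract the conditional mean given $\mathcal H_{t-\tau}$, and use Itô's isometry and (c). This gives
$$\frac1\tau\,\mathbb E\int_{t-\tau}^t|G_r-K_t\Sigma|^2dr=O(\tau).$$
Lebesgue's differentiation theorem completes the proof. ∎

**Lemma 5.** *For every admissible $u$, we have $J(u)-J^*=\|u-\Phi(\xi)\|^2$.*

*Proof.* Let $u^t$ follow $u$ until time $t$ and continue optimally afterwards. Write $u^{t+\tau}-u^t=v+v'$, with $v$ supported on $[t,t+\tau]$ and $v'$ supported later. Lemma 4(a) and Gronwall's inequality give $|v'|\le C\int|v|$.

The linear term of (6) vanishes at $u^t$ for variations after time $t$. Hence
$$J(u^{t+\tau})-J(u^t)=(1+O(\tau))\|v\|^2 .$$
On $[t,t+\tau]$ we also have $|v_s-(u_s-\Phi_s(\xi_s))|\le C\int|v|$. The right side above is therefore
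$$(1+O(\tau))\,\mathbb E\int_t^{t+\tau}|u-\Phi(\xi)|^2.$$
Sum over a partition of $[0,T]$ and let $\tau\to0$. ∎

**The coarse record.** Choose $h=D2^{-k}$ of order $M^{-9/10}$, and cut time into *blocks* $[ih,(i+1)h]$. Only complete blocks will be recorded. On block $i$ define, for $j\ge1$,
$$\varphi_{ij}(r)=\sqrt{\tfrac2h}\,\sin\frac{\pi j(r-ih)}h,\qquad z_j=\frac j{Mh},\qquad w_j=\Big(\frac h{\pi j}\Big)^2=(\pi Mz_j)^{-2}.$$
Let $U^{\rm lin}$ interpolate $U$ linearly between block endpoints. Integration by parts gives
$$U=U^{\rm lin}-\sum_{i,j}w_jZ_{ij}\varphi_{ij},\qquad Z_{ij}=-\int u\,\varphi_{ij}' .$$

Fix a small $z_0>0$. The *coarse record* has two parts.

- It contains the increment of $U$ over each block, rounded to precision $M^{-10}$.
- For $z_j\le z_0$, it contains each coordinate of $Z_{ij}$ rounded to the nearest point of $\{a/\sqrt l:\ a\in\mathbb Z,\ |a|\le l\}$, where $l=\lceil z_j^{-4}\rceil$.

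The second part occupies at most $CMz_0\log(1/z_0)$ bits in all. Let $\bar U$ be the path reconstructed from the record, with the remaining coefficients set to zero.

What the record omits is described by a Gaussian process. On the blocks after time $D$, put
$$\gamma_{ij}=\int\varphi_{ij}(r)\,dW_{r-D},\qquad V=-\sum_i\sum_{z_j>z_0}w_j\gamma_{ij}\varphi_{ij},$$
and put $V=0$ at earlier times. The $\gamma_{ij}$ are independent standard Gaussian vectors. Let $\hat V$ be defined in the same way from arbitrary random vectors $\hat\gamma_{ij}$ with $|\hat\gamma_{ij}|\le A$.

Let $\hat K$ be adapted, constant on blocks and bounded by $C$. Form $\hat G$ and $\hat\Lambda$ from $\hat K$ as $G$ and $\Lambda$ are formed from $K$. Write $\|K-\hat K\|_*=(\mathbb E\sup|K-\hat K|^4)^{1/4}$.

Finally, let $s^\circ$ be the start of the block containing $s$. The *recalled information path* is
$$\hat\xi_s(r)=x_{s^-}+B\Big(\bar U_{r\wedge s^\circ}+U_r-U_{r\wedge s^\circ}-(\bar U+\hat G\hat V)_{s^-}\Big).\tag{10}$$

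**Lemma 6.** *Let $u$ be admissible, and allow $u$, $\hat K$ and $\hat\gamma$ to depend on $M$. There is a constant $C'$, depending also on $z_0$ and $A$, such that for large $M$*
$$\|\Phi(\hat\xi)-\Phi(\xi)\|\le C'M^{-3/2}+Ch\|u-u^*\|.\tag{11}$$
*If $\|u-u^*\|=O(M^{-3/2})$, then*
$$M^{3/2}\big\|\Phi(\hat\xi)-\Phi(\xi)-\hat\Lambda\,(V-\hat V)_{\cdot-D}\big\|\le C\sqrt{z_0}+C'\|K-\hat K\|_*+o(1).\tag{12}$$

*Proof.* Put $\Delta=U-\bar U$. For the optimal control, $Z^*_{ij}=\int\varphi_{ij}\,du^*$, and Parseval's identity gives
$$\sum w_j^2|Z_{ij}-Z^*_{ij}|^2\le h^2|u-u^*|_2^2 .$$

Consider first the modes with $z_j\le z_0$. By Lemma 4(d) and Burkholder's inequality, the $Z^*_{ij}$ have bounded fourth moments. Their mean squared distance from the rounding grid is therefore at most $C/l\le Cz_j^4$. Each of the $O(Mz_0)$ such modes contributes at most $CM^{-4}$ to the squared error. The passage from $Z^*$ to $Z$ is controlled by the preceding display, since distance from a set is 1-Lipschitz.

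Now consider $z_j>z_0$. The drift of $u^*$ contributes at most $C'M^{-4}$, by Bessel's inequality. Replacing $G$ by $\hat G$ contributes at most
$$\frac2h\sum_{z_j>z_0}w_j^2\,\|G-\hat G\|^2\le C'M^{-3}\|K-\hat K\|_*^2.$$
Altogether,
$$\|\Delta-\hat GV\|\le\big(C\sqrt{z_0}+C'\|K-\hat K\|_*+o(1)\big)M^{-3/2}+Ch\|u-u^*\|.\tag{13}$$

By (10),
$$\hat\xi_s(r)-\xi_s(r)=B\big[(\Delta-\hat G\hat V)_{s^-}-\Delta_{r\wedge s^\circ}\big],$$
and $\Delta=O(M^{-9})$ at block endpoints. The variables $M^{3/2}|V|_2$ and $M^{3/2}|\hat V|_2$ have fourth moments at most $C'$. Together with (13) and Lemma 4(a), this proves (11).

For (12), the same Lipschitz bound and (13) allow us to replace $\hat\xi_s-\xi_s$ by
$$\zeta_s=B\big(\hat G(V-\hat V)\big)_{s^-}-B\hat GV1_{[s^-,s^\circ]} .$$
By Lemma 4(a) and (c),
$$|\Phi_s(\xi_s+\zeta_s)-\Phi_s(\xi_s)-D\Phi_s(\xi_s^*)\zeta_s|\le C|\zeta_s|_{(2)}\min\{1,\ |\zeta_s|_{(2)}+|\xi_s-\xi^*_s|_{(2)}\}.$$
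Summing absolute values of coefficients gives $\mathbb E\sup(|V|+|\hat V|)^2\le C'M^{-2}$. Thus the minimum tends to zero in probability, uniformly in $s$. By the fourth moment bounds, the remainder has norm $o(M^{-3/2})$.

The first part of $\zeta_s$ is a constant path. It contributes $K_sB\hat G_{s-D}(V-\hat V)_{s-D}$. Replacing $K_s$ by $\hat K_s$ costs at most $C'M^{-3/2}\|K-\hat K\|_*$ in norm.

For the second part, let $\Pi$ be the orthogonal projection onto the modes with $z_j>z_0$, so that $\Pi(\hat GV)=\hat GV$. We have $\Pi\to0$ strongly on $L^2$. To see this, approximate a function by one that is constant on blocks, and use $z_0Mh\to\infty$. By Lemma 4(c), the second part contributes at most
$$C\big(\mathbb E'|\Pi(k1_{[s^-,s^\circ]})|_2^2\big)^{1/2}\,|V|_2,$$
where $\mathbb E'$ averages over the kernel belonging to $(s,\xi_s^*)$. The factor multiplying $|V|_2$ is bounded and tends to zero pointwise. This contribution therefore also has norm $o(M^{-3/2})$. ∎

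We now build a controller from a schedule.

**Theorem 7.** *Under Assumptions 3.1–3.3, $\limsup M^3\varepsilon(M)\le m^3c_*\Gamma$.*

*Proof.* Fix a schedule $\rho$ and $\eta>0$. Choose $z_0$ so that the rounded coefficients occupy at most $\eta M$ bits, and so that $C\sqrt{z_0}\le\eta$ in (12).

*Step 1: nested codes.* For each value $\varrho$ of the schedule, put
$$\kappa_\varrho(z)=\min\Big\{1,\Big(\frac{2mz}{\varrho\ln2}\Big)^4\Big\}.$$
This function decreases with $\varrho$, and
$$\int_0^\infty\tfrac12\log_2\frac1{\kappa_\varrho}\,dz=\frac\varrho m,\qquad \int_0^\infty\frac{\kappa_\varrho}{(\pi z)^4}\,dz=\frac{m^3c_*}{\varrho^3}.$$

We use Rogers' theorem [17]: for large $k$, a ball of radius $R>1$ in $\mathbb R^k$ can be covered by $O(k^{5/2}R^k)$ unit balls. Given $1\ge\kappa_1\ge\dots\ge\kappa_p>0$, cover the ball of radius $\sqrt k$ by balls of radius $\sqrt{k\kappa_1}$. Cover each of these by balls of radius $\sqrt{k\kappa_2}$, and continue.

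To encode a standard Gaussian vector, project it onto the first ball and follow nearest centres. Decode each node by its conditional mean. At depth $l$ this uses $\frac12\log_2(1/\kappa_l)+o(1)$ bits per coordinate, as $k\to\infty$. The error is centred and has mean square at most $\kappa_l+o(1)$ per coordinate. Each index determines all shallower indices, and the cell boundaries have measure zero.

Divide the bounded range of $z>z_0$ on which some $\kappa_\varrho<1$ into narrow bands. Within each band, apply these codes to groups of $k$ modes, with $k$ large and fixed. Decode all other modes as zero. For a scalar Gaussian sequence indexed by the modes of one block, we obtain nested codes with bounded decoded values. For large $M$, the code of level $\varrho$ uses at most $Mh(\varrho+\eta)/m$ bits, and
$$\frac{M^3}h\sum_{z_j>z_0}w_j^2\,\mathbb E(\text{error}_j)^2\le\frac{m^3c_*}{\varrho^3}+\eta.\tag{14}$$
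This fixes $A$, and hence $C'$.

*Step 2: reading the schedule from the observations.* By continuity of $K$, there is an adapted, finite-valued step process $\hat K$ on a dyadic grid with $\|K-\hat K\|_*$ as small as desired. On a common grid, the possible histories of $(\rho_t,\hat K_t)$ form a finite tree.

The observations of $x^*$ generate $\mathcal H$, because $u^*$ is a feedback control and $\Sigma$ is injective. Hence the current node of the tree can be estimated from finitely many quantized past observations at dyadic times, with arbitrarily small probability of error. Choose the quantization boundaries to have probability zero under $x^*$.

Force each estimated node to be a child of the previous one. The estimated schedule then always obeys monotonicity and the budget. The controller uses these estimates in place of $\rho$ and $\hat K$.

*Step 3: the controller.* It samples with a period of the form $D2^{-k}$ and of order $M^{-10}$. Its arithmetic has precision $M^{-30}$.

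During each block, the controller accumulates the increment of $U$ and the $Z_{ij}$ needed for the coarse record. For the modes coded in Step 1, it also accumulates the left-endpoint sums $\gamma'_{ij}$ for $\int\varphi_{ij}(r)\,\Sigma^+dx_{r-D}$. Here $\Sigma^+$ is a left inverse of $\Sigma$.

At the end of the block, it extends the coarse record. It chooses at most $m$ orthonormal vectors spanning the row space of $\hat G$, and encodes the corresponding coordinates of the $\gamma'_{ij}$ separately by Step 1.

At time $t$, the block issued at time $s-D$ is kept at level $\rho_t(s)$. Nesting permits this, because the level only decreases. The code of a block is erased once the block has been read.

At each sampling time $t$ the controller evaluates $\Phi_t(\hat\xi_t)$, replacing the part of (10) on $[t^\circ,t]$ by its value at $t$. It holds the rounded result until the next sample.

On each block, $\sup|U-\bar U|\le Ch\sup|u|+o(1)$, since rounding to a grid containing $0$ errs by no more than the number rounded. Lemma 4(a) and Gronwall's inequality then give
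$$\sup|u|+\sup|x|\le C(1+\sup|W|).\tag{15}$$
Thus registers of $O(\log M)$ bits overflow only if $\sup|W|>M$. After an overflow the controller outputs zero. By (15), this changes the cost by $o(M^{-3})$, and we ignore it from now on.

There are $O(1/h+Mh)$ registers, which take $o(M)$ bits. The nested codes take at most $(1+D\eta+o(1))M$ bits. The total memory is therefore at most $(1+C\eta)M$ bits.

*Step 4: performance.* The replacement on $[t^\circ,t]$ has size $O(h^2\sup|u|)$ in $|\cdot|_{(1)}$, and $h^2=o(M^{-3/2})$. Rounding is negligible, and so is holding, by Lemma 4(a) and (b). Hence
$$\|u-\Phi(\hat\xi)\|=o(M^{-3/2}).$$
Combining (7), Lemma 5 and (11) gives $\|u-u^*\|=O(M^{-3/2})$, so (12) applies. It also follows that the quantized observations of Step 2 agree with those of $x^*$ with probability tending to one.

By (15), $\gamma'_{ij}-\gamma_{ij}\to0$ in $L^2$, uniformly over the coded modes. The probability that a given group receives different codewords from $\gamma'$ and $\gamma$ therefore tends to zero. Since decoded values are bounded, we may compute the limiting error using $\gamma$.

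On each grid cell, $M^3\int|\hat\Lambda(V-\hat V)_{\cdot-D}|^2$ is now one of finitely many sums of independent block terms. Each of these sums obeys the law of large numbers in $L^1$. It therefore does not matter that the choice among them depends on the noise. Errors in different coded directions are independent and centred. Thus (14) gives
$$\limsup M^3\|\hat\Lambda(V-\hat V)_{\cdot-D}\|^2\le\mathbb E\int_{2D}^T|\hat\Lambda_s|_F^2\Big(\frac{m^3c_*}{\rho_s(s)^3}+\eta\Big)ds+C'\,\mathbb P(\text{error in Step 2}).$$
The Frobenius norm satisfies $|\Lambda|_F^2\le\nu(\Lambda)^4$. Insert this estimate into (12) and Lemma 5. Let the errors of Step 2 tend to zero, then let $\eta\to0$, and take the infimum over $\rho$. ∎

For the converse, we extract a schedule from an arbitrary black box.

**Theorem 8.** *Under Assumptions 3.1–3.3, $\liminf M^3\varepsilon(M)\ge c_*\Gamma$.*

*Proof.* Take a sequence of $M$-bit controllers with $M\to\infty$ and $M^3(J-J^*)\to L<\infty$. By (7), $\|u-u^*\|=O(M^{-3/2})$. We must show that $L\ge c_*\Gamma$.

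Fix $\eta>0$. Choose $z_0$ as in Theorem 7, subject to one further smallness condition stated in Step 4. We use Lemma 6 with $\hat V=0$.

*Step 1: a reference measure.* Put $y=W+NU$, so that $dx=f(x)\,dt+\Sigma\,dy$. Observations, commands and memory are all causal functions of $y$ on $[0,T-D]$. Let $P_M$ and $P_*$ be the laws of this path under $u$ and $u^*$, and let $P_0$ be Wiener measure. These measures are equivalent, since on each interval of length $D$ the drift is a Cameron–Martin shift determined by the past.

By Lemma 4(a), the optimal feedback defines a control $\mathsf u(y)$ that is Lipschitz in $y$ for the supremum norm. Girsanov's theorem gives
$$\mathrm{KL}(P_M\|P_*)\le\tfrac12\|N(u-\mathsf u(y))\|^2\le C\|u-u^*\|^2\to0 .$$
In particular, $P_M\to P_*$ in total variation.

From now on, define $\gamma_{ij}$ and $V$ using $y$ in place of $W$. By Bessel's inequality, this changes $V$ by only $O(M^{-2})$ in norm.

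Take a grid of mesh $\delta=D2^{-k}\le\eta^2$, whose intervals we call *cells*. Quantize the increment of $y$ over each cell using finitely many boxes of positive measure. Let $\vartheta_t$ be the list of these symbols up to time $t-D$.

The process $y^*$ generates the same filtration as $W$. By martingale convergence, we can therefore choose the grid and the boxes, independently of $M$, to make both of the following quantities as small as desired:

- $\|K-\hat K\|_*$, for a bounded $\hat K$ whose value on each cell $[t,t+\delta)$ is a function of $\vartheta_t(y^*)$;
- the total variation distance from $P_*$ to $P_\circ=\mathbb E_0[dP_*/dP_0\mid\vartheta_T]\,P_0$.

The symbols of $y$ and $y^*$ agree with probability tending to one, so we may evaluate $\hat K$ on $y$. Note that $\vartheta_T$ has the same law under $P_\circ$ and $P_*$.

*Step 2: the commands reveal the efference copy.* At a grid time $t$, enlarge the memory to
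$$\mu_t=\big(x_t^c,\ x_{t-D},\ \vartheta_t,\ \text{the coarse record up to time }t\big).$$
In the record, replace any block increment of size greater than $M$ by an overflow symbol. An overflow has $P_M$-probability $o(1)$. Apart from $x_{t-D}$, the variable $\mu_t$ has at most $2^{(1+\eta+o(1))M}$ values. Each later $\mu_{t'}$ is a function of $\mu_t$ and the increments of $y$ after $t-D$.

Consider a cell $[s,s+\delta)\subset[2D,T]$. On this cell, and in the absence of overflow, the signal
$$c=\Phi(\hat\xi)-u$$
can be computed from $\mu_s$ and the increments of $y$ after $s-D$. We set $c=0$ after an overflow. By Lemma 5 and (12), $c$ approximates $\hat\Lambda V_{\cdot-D}$.

To quantify this, note that $M^3\int_s^{s+\delta}|\hat\Lambda V_{\cdot-D}|^2\le C'\delta$ with $P_0$-probability tending to one, where $C'$ depends on $z_0$ but not on the grid. Put
$$X_s=\min\Big\{M^3\int_s^{s+\delta}|c-\hat\Lambda V_{\cdot-D}|^2,\ 4C'\delta\Big\}.$$
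Then $\sum_sX_s\le4C'T$. If the two errors of Step 1 are small enough, Lemma 5 and (12) give
$$\limsup_M\sum_s\mathbb E_\circ X_s\le(\sqrt L+2\eta)^2+\eta.\tag{16}$$

*Step 3: the schedule of the black box.* Work under $P_0$. Let $\gamma^s$ be the family of $\gamma_{ij}$ that make up $V$ on $[s-D,s-D+\delta)$. For grid times with $s-D+2\delta\le t\le s$, define
$$r_t(s)=\frac1{M\delta\ln2}\,\mathbb E_0\Big[\mathrm{KL}\big(\mathrm{law}(\gamma^s\mid\mu_t)\,\big\|\,\mathrm{law}(\gamma^s)\big)\ \Big|\ \vartheta_t\Big].$$

First, $r_t(s)$ is nonincreasing in $t$. The increments of $y$ after $t-D$ are independent of $(\gamma^s,\mu_t)$, so adding them to $\mu_t$ does not change the conditional law of $\gamma^s$. Passing from this enlarged information to $\mu_{t+\delta}$ can only decrease the conditional mean of the relative entropy, by convexity. Finally, the new symbol in $\vartheta_{t+\delta}$ is independent of $\mu_t$. Hence $r_{t+\delta}(s)\le r_t(s)$ for every symbol sequence.

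Second, $r$ obeys the budget
$$\delta\sum_sr_t(s)\le1+\eta+o(1).\tag{17}$$
Indeed, the families $\gamma^s$ in this sum are independent, and they are functions of $Y=y|_{[0,t-D-\delta]}$. The sum of their relative entropies is therefore at most that of $Y$ given $\mu_t$.

Write $\mu_t=(x_{t-D},\omega)$, with $\omega$ discrete. The log-density of $Y$ given $\mu_t$, relative to its unconditional law, is at most
$$\iota+\ln\frac1{P_0(\omega\mid x_{t-D})},$$
where $\iota$ is the information density of $Y$ and $x_{t-D}$. By Assumption 3.2 and the Markov property, $\iota$ is integrable, and it does not depend on $M$. By Jensen's inequality, the conditional mean of the second term given $\vartheta_t$ is at most
$$\ln\frac{\#\{\text{values of }\omega\}}{P_0(\vartheta_t)}.$$
This proves (17).

There are finitely many numbers $r_t(s)$, and they are bounded. Pass to a subsequence along which they converge, and keep the same notation for the limits.

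*Step 4: the loss in one cell.* For a standard normal $\gamma$, and for $\sigma\ge0$, $\lambda>0$ and $a\in\mathbb R$, direct Gaussian integration gives
$$\mathbb E\exp\frac{\min(\sigma^2,\lambda)\gamma^2+\lambda\ln^+(\sigma^2/\lambda)-(\sigma\gamma-a)^2}{2\lambda}\le1.\tag{18}$$

Project $c$ onto the ball of radius $(C'\delta M^{-3})^{1/2}$ in $L^2[s,s+\delta]$. Its squared error, multiplied by $M^3$, is then at most $X_s$ plus a term tending to zero in $L^1(P_0)$. By Parseval's identity, this normalized error is at least
$$\frac1M\sum_{i,j}\big|(\pi z_j)^{-2}\hat\Lambda_s\gamma_{ij}-a_{ij}\big|^2,$$
where the $a_{ij}$ are determined by $\mu_s$ and the later increments of $y$.

Condition on these data. Multiply (18) over the modes and over the singular directions of $\hat\Lambda_s$. Then apply the inequality $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^F$, with $Q=\mathrm{law}(\gamma^s\mid\mu_s)$ and $P=\mathrm{law}(\gamma^s)$.

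Now divide by $M$ and average given $\vartheta_T$. The weighted sum of the $\gamma^2$ converges in $L^1$ to a constant, so conditioning on the finite-valued $\vartheta_T$ does not affect its limit. The symbols after $\vartheta_s$ are independent of $\mu_s$. Writing $\sigma_l$ for the singular values of $\hat\Lambda_s$, and $F_\lambda(v)=\min(v,\lambda)+\lambda\ln^+(v/\lambda)$, we obtain
$$\liminf_M\frac{\mathbb E_0[X_s\mid\vartheta_T]}\delta\ge\sum_l\int_{z_0}^\infty F_\lambda\Big(\frac{\sigma_l^2}{(\pi z)^4}\Big)dz-2\lambda\,r_s(s)\ln2 .$$

With lower limit $0$ in place of $z_0$, the sum of integrals equals $\frac{16}{3\pi}\lambda^{3/4}\nu(\hat\Lambda_s)$. Choose
$$\lambda=\Big(\frac{2\nu(\hat\Lambda_s)}{\pi(r_s(s)+\eta)\ln2}\Big)^4 .$$
Since $\lambda\le C\eta^{-4}$ and $\sigma_l\le C$, we may have chosen $z_0$ at the outset so that the integrals over $(0,z_0)$ total at most $\eta$. Then
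$$\liminf_M\frac{\mathbb E_0[X_s\mid\vartheta_T]}\delta\ge\frac{c_*\,\nu(\hat\Lambda_s)^4}{(r_s(s)+\eta)^3}-\eta.\tag{19}$$
When $\hat\Lambda_s=0$, this inequality is trivial.

*Step 5: conclusion.* Evaluate the symbols on $y^*$. Put $\rho_t(s)=\min\{r_t(s)+\eta,\,1/\eta\}$ on the grid squares where $r$ is defined, and $\rho_t(s)=1/\eta$ on the rest of the strip.

This function is adapted and nonincreasing in $t$. At any time, at most three cells lie outside the domain of $r$. By (17), the budget used is at most
$$1+\eta+D\eta+3\delta/\eta\le1+C\eta.$$
Thus $\rho/(1+C\eta)$ is a schedule.

We have $\rho^{-3}\le(r+\eta)^{-3}+\eta^3$. Since $\rho\ge\eta$, a sufficiently accurate choice of $\hat K$ in Step 1 lets us replace $\nu(\hat\Lambda_s)^4$ by $\nu_s^4$ at a cost of at most $\eta$. Integrate (19) against $P_\circ$, sum over cells, and use (16). This gives
$$\frac{c_*\Gamma}{(1+C\eta)^3}\le(\sqrt L+2\eta)^2+C\eta .$$
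Let $\eta\to0$. ∎

**Corollary 9.** *Suppose Assumptions 3.1–3.3 hold. If $m=1$, then $M^3\varepsilon(M)\to c_*\Gamma$. For any $m$, and any partition of $[2D,T]$ into intervals $I$ of length at most $D$,*
$$\sum_I\mathbb E\Big(\int_I\nu_s\,ds\Big)^4\le\Gamma\le D^3\,\mathbb E\int_{2D}^T\nu_s^4\,ds .$$
*Consequently $\varepsilon(M)\asymp M^{-3}$ unless $\Lambda$ vanishes identically, almost surely. In that case $\varepsilon(M)=o(M^{-3})$.*

*Proof.* The upper bound comes from the schedule $\rho=1/D$. If $t$ is the left endpoint of $I$, then $\int_I\rho_s(s)\,ds\le\int_I\rho_t(s)\,ds\le1$. Hölder's inequality gives the lower bound. The remaining claims follow from Theorems 7 and 8. ∎

### 3.3 Stick balancing

Let
$$dx^1=x^2\,dt,\qquad dx^2=(\phi(x)+u)\,dt+\sigma\,dW,$$
with $\sigma>0$ and $\partial_1\phi\ge0$. Call the costs *restoring* if $\nabla q$ and $\nabla g$ are bounded and there are $R,c>0$ with the following coordinatewise bounds:

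- $\nabla q\ge0$ and $\nabla g\ge c$ when $x^1,x^2\ge R$;
- $\nabla q\le0$ and $\nabla g\le-c$ when $x^1,x^2\le-R$.

An example is $\phi(x)=\tanh x^1-\tanh x^2$, with $q$ and $g$ small positive multiples of $\ln\cosh x^1+\ln\cosh x^2$.

**Theorem 10.** *If the costs are restoring and Assumptions 3.1 and 3.3 hold, then $\Gamma>0$ and $\varepsilon(M)\sim c_*\Gamma M^{-3}$.*

*Proof.* Here $p$, $u^*$ and $b$ are bounded, and $\Lambda_s=G_sG_{s-D}/\sigma$. Let $D\le t<t'\le T$, and let $E\in\mathcal H_t$ have positive probability. We claim that $G$ cannot vanish throughout $(t,t')$ almost surely on $E$.

Suppose it does. Then $|u^*_{t+\tau}-u^*_t|\le C\tau$ on $E$ for small $\tau$. Change measure so that $W$ acquires the drift $\pm k/\tau$ on $[t-D,t-D+\tau]$. The density is $\mathcal H_{t+\tau}$-measurable, so (9) remains valid at time $t+\tau$. The law of $\mathcal H_t$ is unchanged.

The off-diagonal entries of $Df$ are nonnegative, and $u^*$ is bounded. By comparison, as $k\to\infty$ both coordinates of $x^*$ tend to $\pm\infty$ in probability, uniformly on $[t+\tau,T]$. The adjoint equation then gives $\pm B^\top p_{t+\tau}\ge c'$ with probability tending to one, where $c'>0$ does not depend on $\tau$.

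The mean of $u^*_{t+\tau}$ given $E$ is therefore asymptotically at most $-c'$ for one sign, and at least $c'$ for the other. Both means are within $C\tau$ of $\mathbb E[u_t^*\mid E]$. This is impossible for small $\tau$, which proves the claim.

By the claim and continuity, there is an interval $(r,r')\subset(D,T-D)$, shorter than $D$, on which $G$ has no zero with positive probability. This event belongs to $\mathcal H_{r+D}$. Apply the claim to it on $(r+D,r'+D)$. It follows that $\Lambda\not\equiv0$, and Corollary 9 applies. ∎

### 3.4 Reaching with an asymmetric loss

Let $dx=u\,dt+dW$ and $q=0$. Let $g\ge0$ be $C^3$, with $g'''$ bounded and $g''$ between two positive constants. Suppose that $g''(x)\to2k_\pm$ as $x\to\pm\infty$. Assumptions 3.1–3.3 then hold.

Let $\Gamma_0$ be the infimum in (4) over the schedules that never forget, that is, those for which $\rho_t(s)=\rho(s)$ for all $t\in[s-D,s]$.

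**Theorem 11.** *If $k_+\ne k_-$ and $2D<T\le3D$, then $0<\Gamma<\Gamma_0$.*

*Proof.* For $t\ge D$, the prediction $\hat x_t=\xi_t(t)$ obeys $d\hat x=u\,dt+dW_{t-D}$. Its terminal cost is $\bar g(z)=\mathbb Eg(z+W_D)$. The Cole–Hopf transformation solves this undelayed problem, and gives
$$K_s=\partial_z^2\ln\mathbb E\,e^{-\bar g(z+W_\tau)/2}\Big|_{z=\hat x_s}=\frac{\mathrm{Var}}{\tau^2}-\frac1\tau,\qquad\tau=T-s .$$
Here Var is the variance of the density proportional to $e^{-\Psi}$, where $\Psi(y)=\bar g(y)/2+(y-z)^2/(2\tau)$.

The Cramér–Rao and Brascamp–Lieb inequalities give $1/\mathbb E\Psi''\le\mathrm{Var}\le\mathbb E(1/\Psi'')$. Hence $K$ lies between two negative constants, and $\Gamma>0$. They also show that $K_s\to-k_\pm/(1+k_\pm\tau)$ as $z\to\pm\infty$.

Fix a dyadic $t\in(D,T-D)$ and let $I=(2D,t+D)$. The optimal drift of $\hat x$ is Lipschitz, so for $s\in I$,
$$\mathbb E[K_s^2\mid\hat x_t=z]\longrightarrow\Big(\frac{k_\pm}{1+k_\pm(T-s)}\Big)^2\qquad(z\to\pm\infty).$$
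For distinct $s,s'\in I$, the ratio of these functions has different limits at $+\infty$ and $-\infty$. Given the history up to any earlier time, $\hat x_t$ has a positive density. Since $\nu_s^4=K_s^2K_{s-D}^2$, it follows that
$$\frac{\mathbb E[\nu_s^4\mid\mathcal H_t]}{\mathbb E[\nu_{s'}^4\mid\mathcal H_t]}\quad\text{is not }\mathcal H_{\max(s,s')-D}\text{-measurable}.\tag{20}$$

For schedules that never forget, the budget reads $\int_{2D}^T\rho\le1$, and these schedules form a convex set. Take a minimizing sequence $\rho_n$. Both $\mathbb E\int\rho_n$ and $\mathbb E\int\rho_n^{-3}$ are bounded. By strict convexity of $\rho^{-3}$, the sequence converges in measure to some positive $\rho^\circ$, with $\rho^\circ(s)$ measurable with respect to $\mathcal H_{s-D}$.

By (20), the marginal value
$$a_s=\mathbb E[\nu_s^4\mid\mathcal H_t]\,\rho^\circ(s)^{-4}$$
is not almost surely constant in $s\in I$. Hence there are constants $a_1>a_2$ and $\kappa>0$ such that, with positive probability, both of the random sets
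$$E_1=\{s\in I:a_s\ge a_1,\ \rho^\circ(s)>\kappa\},\qquad E_2=\{s\in I:a_s\le a_2,\ \rho^\circ(s)>\kappa\}$$
have positive length. Put $\zeta=|E_2|1_{E_1}-|E_1|1_{E_2}$. Then $|\zeta|\le D$, $\int\zeta=0$ and $\mathbb E\int a\zeta>0$.

Approximate $E_1$ and $E_2$ in measure by finite unions of products of $\mathcal H_t$-events and dyadic intervals, on which $\rho_n>\kappa$. Define $\zeta_n$ from these sets by the same formula.

Now modify $\rho_n$, using a small $\epsilon>0$. Before time $t$, give each $s\in I$ the density $\rho_n(s)+\epsilon D$. At time $t$, reduce it to $\rho_n(s)+\epsilon\zeta_n(s)$. If the surplus would break the budget during some cell before $t$, return permanently to $\rho_n$ at the start of that cell. The result is a schedule.

The early return occurs only if $\int_{t+D}^T\rho_n<\epsilon D^2$. By the Hölder and Markov inequalities, this has probability $O(\epsilon^3)$. As $n\to\infty$, the cost of the modified schedule is therefore at most
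$$\Gamma_0-3\epsilon\,\mathbb E\int a\zeta+O(\epsilon^2),$$
which is less than $\Gamma_0$ for small $\epsilon$. ∎

## 4 Discussion

For the convex problems studied here, and for one input, the memory needed for delayed control is given to leading order by the allocation problem (4). The prediction of the state is a small object. The memory is spent on the efference copy from which that prediction is continually renewed. The proof of Theorem 8 finds this copy inside every nearly optimal black box, by decoding it from the commands that the box goes on to issue.

The results have several limits.

- **They are asymptotic.** They do not give the loss of very small controllers, which can perform well in practice [18].
- **They assume convexity.** Without it, the optimal feedback need not be smooth, and we do not know whether the cube law survives.
- **They assume exact delayed observations and additive noise.** Sensor noise and control-dependent noise are not covered.
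- **A factor $m^3$ remains for several inputs.** The directions in which precision will be needed are then unknown at the time of storage. One description must admit several incomparable coarsenings, and the nested codes used here do not provide this.

Finally, Theorem 11 suggests a question for experiment. In its setting, an efficient memory keeps a past command at a precision that depends on feedback received *after* the command was issued. It would be interesting to know whether biological efference copies are revised in this way.
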